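# Objective Functions That the Greedy Algorithm Minimizes over Every Integral Bisubmodular Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a function on a finite integral box *admissible* if the greedy algorithm of Ando, Fujishige and Naitoh minimizes it over every integral bisubmodular polyhedron in the box, from every starting point. We show that admissibility need only be checked on polyhedra whose coordinate ranges have total length at most six, and that six is best possible. For injective functions it is equivalent to a condition on four points. We also show that, for fixed $n$, $\Theta((\log L)^n)$ function evaluations are necessary and sufficient for minimizing an admissible function on $\{1,\dots,L\}^n$. The lower bound holds even for randomized algorithms and injective functions.

## 1. Introduction

Federgruen and Groenevelt [7] proved that polymatroids are exactly the feasible regions on which their greedy algorithm maximizes all weakly concave functions. Ando, Fujishige and Naitoh [1] gave a greedy algorithm for separable convex functions on integral bisubmodular polyhedra and extended it to finite jump systems [2]. They also showed that the coordinate-wise steepest descent direction points toward an optimal solution. Shioura and Tanaka [15] used this property to obtain a polynomial algorithm, and Minamikawa [11] refined the greedy algorithm so that it follows a geodesic.

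Several conditions are known under which a local minimum of a nonseparable function is global. Ui [16] gave conditions of a convexity type, and Iwamasa [9] treated M-convex functions for the classical root systems. Murota and Shioura [12] studied semistrictly quasi M$^\natural$-convex functions, which can be minimized in polynomial time on a bounded M$^\natural$-convex domain. An injective function on the vertices of a cube is unimodal on every face if it is so on every 2-face ([8], [17]).

We ask which objective functions make the algorithm of [1] valid on *all* integral bisubmodular polyhedra at once. Section 3 characterizes these functions on a finite box by a local condition, which reduces to a four-point condition when there are no ties. Sections 4–6 determine the cost of minimizing them in fixed dimension: nested bisection is optimal up to a constant factor. Hence the validity of the greedy algorithm does not imply polynomial solvability from function values. If ties are allowed, the lower bound persists for any fixed finite neighborhood, even when local search must be exact on every set on which it is exact for linear functions.

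The idea of hiding one binary search behind another comes from lower bounds for Tarski fixed points ([5]; see [4] and [10] for recent progress). For that problem, however, nested bisection is not optimal [6].

## 2. Definitions

Let $E=\{1,\dots,n\}$, and let $3^E$ be the set of ordered pairs of disjoint subsets of $E$. A function $f:3^E\to\mathbf Z$ with $f(\emptyset,\emptyset)=0$ is *bisubmodular* if
$$f(X,Y)+f(X',Y')\ge f\big((X\cup X')-(Y\cup Y'),(Y\cup Y')-(X\cup X')\big)+f(X\cap X',Y\cap Y')$$
always holds. Its *integral bisubmodular polyhedron*, called simply a *polyhedron* below, is
$$P_*(f)=\{x\in\mathbf Z^E \mid x(X)-x(Y)\le f(X,Y)\ \text{ for all }(X,Y)\in 3^E\}, \tag{2.1}$$
where $x(X)=\sum_{e\in X}x(e)$.

We write $\|\cdot\|$ for the $\ell_1$-norm and $[x,y]$ for the smallest integral box containing $x$ and $y$. A *step* is an integral vector of norm one, and $\mathrm{St}(x,y)$ is the set of steps $s$ with $x+s\in[x,y]$. A nonempty set $F\subseteq\mathbf Z^E$ is a *jump system* if, whenever $x,y\in F$, $s\in \mathrm{St}(x,y)$ and $x+s\notin F$, some $t\in\mathrm{St}(x+s,y)$ satisfies $x+s+t\in F$.

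**Theorem 2.1** ([3]): *The polyhedra are exactly the finite jump systems that contain all integral points of their convex hulls. The sum of two jump systems is a jump system.* □

It follows that a nonempty intersection of a polyhedron with an integral box is a polyhedron. The *width* of a polyhedron $P$ is $\sum_{e\in E}(\max_{x\in P}x(e)-\min_{x\in P}x(e))$.

A *move* is a step or a sum of two steps in different coordinates. Moves $a$ and $b$ are *conformal* if $a(e)b(e)\ge0$ for all $e$. Distinct points $x,y\in P$ are *neighbors* if $y-x$ is a step, or if $y=x+s+t$ for steps $s,t$ with $x+s\notin P$. By Theorem 2.1, neighbors differ by a move, and any two points of $P$ are joined by a chain of neighbors. The relation is symmetric and depends only on $P\cap[x,y]$.

Let $B$ be a finite integral box and let $w:B\to\mathbf R$. We say that $y$ is *better* than $x$ if $w(y)<w(x)$. A point of $P\subseteq B$ is *locally optimal* if it has no better neighbor.

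The greedy algorithm of [1] repeatedly passes to a better neighbor $x+s$ or $x+s+t$, choosing among the eligible first steps $s$ one that minimizes $w(x+s)$. It stops exactly at the locally optimal points. Since its starting point is arbitrary, we call $w$ *admissible* if, on every polyhedron $P\subseteq B$, every locally optimal point minimizes $w$.

**Theorem 2.2** ([1, Corollary 4.2]): *Every separable convex function is admissible.* □

There are other examples. If $u\ge0$ is separable convex and $v>0$ is separable concave, then $u/v$ is admissible: apply Theorem 2.2 to $u-\lambda v$, where $\lambda$ is the ratio at a locally optimal point.

**Lemma 2.3:** *For points $x,y$ of a polyhedron, $y-x$ is a nonnegative combination of the moves from $x$ to its neighbors.*

**Proof:** Otherwise Farkas' lemma gives a linear function for which $x$ is locally optimal and $y$ is better. This contradicts Theorem 2.2. □

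## 3. Validity of the Greedy Algorithm

We first allow ties. The proof adapts the confluence argument of Newman [13].

**Theorem 3.1:** *A function $w:B\to\mathbf R$ is admissible if and only if local optimality implies optimality on every polyhedron in $B$ of width at most six. The statement is false with five in place of six.*

**Proof:** Necessity is clear. For sufficiency, fix a polyhedron $P\subseteq B$. Applying the hypothesis to $P\cap[x,y]$ gives the following.

(∗) If $x,y\in P$, $\|x-y\|\le6$ and $y$ is better than $x$, then $x$ has a better neighbor $x'$ with $\|x'-y\|=\|x-y\|-\|x'-x\|$.

A *descent* is a sequence of points of $P$, each a better neighbor of the preceding one, that ends at a locally optimal point.

**Claim.** If $x,y\in P$ and $\|x-y\|\le4$, then some descents from $x$ and from $y$ end with the same value of $w$.

(Proof of Claim) We repeatedly replace the pair $(x,y)$, keeping its distance at most four.

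[Case 1]: $w(x)\ne w(y)$. Replace the worse point by the neighbor given by (∗).

[Case 2]: $w(x)=w(y)$, and $x$ or $y$ has a better neighbor. Among all moves from $x$ or $y$ to a better neighbor choose one of least norm $l\le2$. Suppose that it leads from $x$ to $x'$. Then $x'$ is better than $y$, and $\|x'-y\|\le4+l\le6$. By (∗), $y$ has a better neighbor $y'$ with
$$\|x'-y'\|\le 4+l-\|y'-y\|\le4, \tag{3.1}$$
where the last inequality follows from the choice of $l$. Replace $(x,y)$ by $(x',y')$.

Each replacement decreases $w(x)+w(y)$. The process therefore ends, with two locally optimal points of equal value. //

We show by induction on $w(z)$ that all descents from $z$ end with the same value $v(z)$. This is trivial if $z$ is locally optimal. Otherwise, any two better neighbors $x,y$ of $z$ satisfy $\|x-y\|\le4$, so that $v(x)=v(y)$ by the claim.

The claim now also shows that $v$ agrees at any two neighbors. Hence $v$ is constant on $P$, and all locally optimal points have the optimal value.

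For the last assertion let $B=\{0,1\}^6$ and
$$c(x)=\sum_{i=1}^3 3^i\big(x(2i-1)-x(2i)\big). \tag{3.2}$$
The set $D=\{x\in B\mid c(x)=0\}$ is the product of three copies of $\{(0,0),(1,1)\}$, and is a polyhedron. Put $w=c$ outside $D$. On $D$ put $w(x)=0,1,0,-1$ according as $\|x\|=0,2,4,6$. The origin is locally optimal but not optimal on $D$, so $w$ is not admissible.

Suppose that $x$ is locally optimal on a polyhedron $P$ of width at most five and that $y\in P$ is better. A decrease of $c$ is always a decrease of $w$, so $x$ minimizes $c$ on $P$ by Theorem 2.2. It follows that $c(x)=c(y)=0$ and $\|x-y\|\in\{2,4\}$.

Apply Lemma 2.3 to $P\cap[x,y]$. Only moves with $c=0$ can occur in the combination. Hence changing any one pair of coordinates $2i-1,2i$ in which $x$ and $y$ differ gives a neighbor of $x$. If $\|x-y\|=2$, this neighbor is $y$. If $\|x-y\|=4$, then $w(y)<w(x)$ forces $\|x\|=2$ and $\|y\|=6$, and the neighbor has norm four. In both cases it is better than $x$, a contradiction. □

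Without ties the condition becomes explicit.

**Theorem 3.2:** *An injective function $w:B\to\mathbf R$ is admissible if and only if it satisfies the following four-point condition.*

**(4P)** *If $a,b$ are conformal moves, possibly equal, $x$ and $x+a+b$ belong to $B$, and $x$ is better than both $x+a$ and $x+b$, then $x$ is better than $x+a+b$.*

**Proof:** For conformal moves $a,b$ the set $\Pi=\{x,x+a\}+\{0,b\}$ is a jump system. Either $a=b$, or some coordinate is nonzero in exactly one of $a,b$. In either case the convex hull of $\Pi$ has no further integral points, so $\Pi$ is a polyhedron. The point $x+a+b$ is not a neighbor of $x$ in $\Pi$. Thus every admissible function, injective or not, satisfies
$$w(x)\le\min\{w(x+a),w(x+b)\}\ \Longrightarrow\ w(x)\le w(x+a+b). \tag{3.3}$$
This proves necessity.

Now assume (4P). Applying it at both $x$ and $x+a+b$, we obtain the following.

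(∗∗) For conformal moves $a,b$, the points $x$ and $x+a+b$ cannot both be better than each of $x+a$ and $x+b$.

**Claim 1.** Let $a_1,\dots,a_k$ $(k\ge1)$ be pairwise conformal moves with $x,\ x+\sum_i a_i\in B$. If $x$ is better than every $x+a_i$, then it is better than $x+\sum_i a_i$.

(Proof of Claim 1) We use induction on $k$. Let $a_1$ minimize $w(x+a_i)$. By (∗∗), $x+a_1$ is better than $x+a_1+a_j$ for every $j\ge2$. Apply the induction hypothesis at $x+a_1$. //

**Claim 2.** If $s,t$ are steps in different coordinates and both $x+s$ and $x+t$ are better than $x$, then so is $x+s+t$.

(Proof of Claim 2) Apply (∗∗) at $x+s$ to the moves $-s$ and $t$. //

Let $x$ be locally optimal on a polyhedron $P$, and let $y\in P$ with $y\ne x$. Write $y-x=\sum_{s\in\mathrm{St}(x,y)}\mu(s)s$. Let $I$ be the set of $s\in\mathrm{St}(x,y)$ for which $x+s$ is better than $x$, and put $J=\mathrm{St}(x,y)-I$. Form a bipartite graph by joining $s\in I$ to $t\in J$ when $x$ is better than $x+s+t$. Denote by $N(I')$ the set of vertices joined to some vertex of $I'\subseteq I$.

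Suppose that $\mu(I')>\mu(N(I'))$ for some $I'$. Take a linear function $c$ equal to $-1$ on $I'$, to $1$ on $N(I')$, and to $0$ on the rest of $\mathrm{St}(x,y)$. Then $c(y-x)<0$. By Lemma 2.3, $x$ has a neighbor $x+a\in P\cap[x,y]$ with $c(a)<0$. Hence $a=s$ or $a=s+t$, where $s\in I'$ and $t\in\mathrm{St}(x,y)-N(I')$. This neighbor is better than $x$: use the definition of $I$ if $a=s$, Claim 2 if $t\in I$, and the definition of the graph if $t\in J$. This contradicts local optimality.

Therefore $\mu(I')\le\mu(N(I'))$ for all $I'$. By Hall's theorem, $y-x$ is a sum of moves $s+t$ given by edges of the graph and of steps in $J$. Claim 1 shows that $x$ is better than $y$. □

Separable convexity is recovered by requiring stability under linear perturbation.

**Corollary 3.3:** *The function $w+c$ is admissible for every linear $c$ if and only if $w$ is separable convex on $B$.*

**Proof:** Sufficiency is Theorem 2.2. Conversely, let $s\ne-t$ be steps with $x,x+s+t\in B$. Choose $c$ so that $w+c$ agrees at $x$, $x+s$ and $x+t$. Then (3.3) gives
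$$w(x)+w(x+s+t)\ge w(x+s)+w(x+t). \tag{3.4}$$
If $s\neq t$, the same inequality at $x+s$ for $-s$ and $t$ is the reverse of (3.4). Thus all mixed differences vanish, and $w$ is separable. The case $s=t$ gives convexity. □

The steepest direction theorem [1, Theorem 5.1] does not extend to admissible functions. Let $w$ increase along the list
$$000,\ 001,\ 011,\ 101,\ 111,\ 010,\ 100,\ 110.$$
Inspection of the six faces and six diagonal rectangles of $\{0,1\}^3$ verifies (4P). At $110$ the greedy algorithm raises the third coordinate, although that coordinate already has its optimal value.

## 4. A Bisection Algorithm

Let $B=\{1,\dots,L\}^n$ with $L\ge2$, and let $w$ be admissible. We regard the polyhedron as known and count evaluations of $w$.

**A bisection algorithm**

**Input:** a polyhedron $P\subseteq B$.

**Output:** a minimizer $x^*$ of $w$ on $P$, with its value.

**Step 1:** If $P$ is a single point, evaluate $w$ there and return it. Otherwise choose a coordinate $e$ that is not constant on $P$, and let $\alpha$ and $\beta$ be its least and greatest values.

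**Step 2:** Put $\gamma:=\lfloor(\alpha+\beta)/2\rfloor$. Recursively find minimizers $x$ on $\{z\in P\mid z(e)=\gamma\}$ and $x'$ on $\{z\in P\mid z(e)=\gamma+1\}$. If $w(x)\le w(x')$, put $\beta:=\gamma$ and $x^*:=x$. Otherwise put $\alpha:=\gamma+1$ and $x^*:=x'$.

**Step 3:** If $\alpha=\beta$, return $x^*$. Otherwise go to Step 2.

(End)

**Theorem 4.1:** *For admissible $w$, the bisection algorithm finds a minimizer with at most $(2\lceil\log_2L\rceil)^n$ evaluations.*

**Proof:** Neighbors differ by at most one in each coordinate, and $P$ is connected by chains of neighbors. Hence the two slices in Step 2 are nonempty, and so are polyhedra.

If $w(x)\le w(x')$, then $x$ is locally optimal, and hence optimal, on $\{z\in P\mid z(e)\ge\gamma\}$. The slices above $\gamma$ may therefore be discarded. The other case is symmetric.

A call makes at most $2\lceil\log_2L\rceil$ recursive calls, each with fewer nonconstant coordinates. This gives the bound. □

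## 5. A Construction of Admissible Functions

We construct admissible functions from nested surfaces. Each lattice point is replaced by a zonotope, so that a small improvement along a surface can be realized by a whole move. Zonotopes generated by edge directions were used for a different purpose by Onn and Rothblum [14].

Let $A$ be a finite set of nonzero integral vectors that contains all steps and satisfies $A=-A$. The main case is the set of moves. Put
$$K=\Big\{\sum_{a\in A}z_aa\ \Big|\ 0\le z_a\le1\Big\}.$$
A *flat* is a linear subspace spanned by elements of $A$. Choose linear forms $\ell_1,\dots,\ell_n$ on $\mathbf R^E$ such that, for each $k$,
$$\ell_1,\dots,\ell_k\text{ are linearly independent on every flat of dimension }k. \tag{5.1}$$
A generic choice will do, since there are finitely many flats. We use the norm $|d|=\max_i|\ell_i(d)|$.

For a flat $V$ of dimension $k<n$, let $p_V$ be the unique form in $\ell_{k+1}+\mathrm{span}(\ell_1,\dots,\ell_k)$ that vanishes on $V$. By (5.1), $p_V(a)\ne0$ for every $a\in A$ outside $V$. For $\sigma=\pm1$, let $C(V,\sigma)$ be the cone generated by those $a\in A$ with $\sigma p_V(a)\ge0$. It contains $V$.

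**Lemma 5.1:** *There is an $\varepsilon\in(0,\frac12]$ such that the following hold for every flat $V$, with $k=\dim V$.*

(a) *If $k\ge1$ and $d\in V$, then $\max_{i\le k}|\ell_i(d)|\ge2\varepsilon|d|$.*

(b) *If $k<n$, $0\ne d\in C(V,\sigma)$ and $|\ell_i(d)|\le\varepsilon|d|$ for all $i\le k$, then $\sigma\ell_{k+1}(d)>\varepsilon|d|$.*

**Proof:** By (5.1), (a) holds for all small $\varepsilon$. If (b) failed for arbitrarily small $\varepsilon$, compactness would give $V$, $\sigma$ and $d\in C(V,\sigma)$ with
$$|d|=1,\qquad \ell_1(d)=\dots=\ell_k(d)=0,\qquad \sigma\ell_{k+1}(d)\le0.$$
Then $\sigma p_V(d)\le0$, so $d$ is a combination of generators on which $p_V$ vanishes. Thus $d\in V$, and (5.1) gives $d=0$, a contradiction. □

Let $\eta_1,\dots,\eta_n:\mathbf R^E\to\mathbf R$ be $\varepsilon$-Lipschitz with respect to $|\cdot|$. Define
$$h_i=\ell_i-\eta_i,\qquad \Gamma_k=\{y\mid h_1(y)=\dots=h_k(y)=0\}\quad(0\le k\le n). \tag{5.2}$$

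Let $V$ be a flat of dimension $k$ and let $u\in\mathbf R^E$. Send $v\in V$ to the vector $v'\in V$ with $\ell_i(v')=\eta_i(u+v)-\ell_i(u)$ for $i\le k$. By Lemma 5.1(a), this map contracts the norm $\max_{i\le k}|\ell_i(v)|$ by the factor $\frac12$. It is also Lipschitz in $u$. Hence $u+V$ meets $\Gamma_k$ in exactly one point $\pi_V(u)$, and $\pi_V$ is Lipschitz. (For $k=0$ it is the identity.)

In particular, $\Gamma_n$ is a single point, and $\Gamma_k$ is a Lipschitz image of $\mathbf R^{n-k}$. Consequently $\Gamma_k+V'+\mathbf Z^E$ has measure zero whenever $V'$ is a flat of dimension less than $k$. Call $\tau\in[0,1]^E$ *regular* if it lies in none of these sets. Almost every $\tau$ is regular, and we fix one.

The *depth* of $y$ is the largest $k$ with $y\in\Gamma_k$. Choose $\Lambda$ greater than twice the maximum of $|\cdot|$ on $B+[0,1]^E+K$. For $y$ of depth $k$ put
$$g(y)=-k\Lambda+\operatorname{sgn}(h_{k+1}(y))\,\ell_{k+1}(y), \tag{5.3}$$
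where the last term is omitted if $k=n$. On $B+\tau+K$, greater depth implies a smaller value of $g$. Define
$$w_0(x)=\min\{g(y)\mid y\in x+\tau+K\}\qquad(x\in B). \tag{5.4}$$
The minimum exists, because the points of greatest depth in $x+\tau+K$ form a compact set on which $g$ is continuous.

**Lemma 5.2:** *Let $x\in F\subseteq B$ and $A'\subseteq A$. Suppose that $F-x$ lies in the cone generated by $A'$, and that $x+a\in F$ and $w_0(x+a)\ge w_0(x)$ for all $a\in A'$. Then any $y$ attaining (5.4) is the unique minimizer of $g$ on $F+\tau+K$.*

**Proof:** Let $k$ be the depth of $y$. The case $k=n$ is clear, so let $k<n$ and $\sigma=\operatorname{sgn}h_{k+1}(y)$. Write
$$y=x+\tau+\sum_{a\in A}z_aa,\qquad 0\le z_a\le1.$$
Since $\tau$ is regular, there are $k$ linearly independent vectors $a$ with $0<z_a<1$. Let $V$ be their span, and put $p=p_V$ and $C=C(V,\sigma)$.

If $u,u'\in\Gamma_k$, then $|\ell_i(u'-u)|=|\eta_i(u')-\eta_i(u)|\le\varepsilon|u'-u|$ for $i\le k$. If moreover $0\ne u'-u\in C$, Lemma 5.1(b) gives
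$$\sigma\ell_{k+1}(u')>\sigma\ell_{k+1}(u),\qquad \sigma h_{k+1}(u')>\sigma h_{k+1}(u). \tag{5.5}$$

Consider $a\in A$ with $\sigma p(a)<0$. For $\theta>0$ put
$$y_\theta=\pi_V(y+\theta a)=y+\theta a+v_\theta .$$
Here $v_\theta\in V$ tends to zero with $\theta$. For small $\theta$, the point $y_\theta$ has depth $k$ and $h_{k+1}(y_\theta)$ has sign $\sigma$. Since $0\ne y-y_\theta\in C$, (5.5) gives $g(y_\theta)<g(y)$.

For small $\theta$, the vector $v_\theta$ can be absorbed into the $k$ chosen fractional coefficients. If $z_a<1$ or $z_{-a}>0$, then $\theta a$ can be absorbed as well. This puts $y_\theta$ in $x+\tau+K$ and contradicts the choice of $y$. Therefore
$$z_a=1,\quad z_{-a}=0\qquad\text{whenever }\sigma p(a)<0. \tag{5.6}$$
Replacing the coefficient $z_a=1$ by $\theta$ now shows that $y_\theta\in(x+a)+\tau+K$. Hence $w_0(x+a)<w_0(x)$ if $x+a\in B$, and so $a\notin A'$. We conclude that $F-x\subseteq C$.

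By (5.6), we also have $(z'_a-z_a)a\in C$ for every $a\in A$ and $z'_a\in[0,1]$. Thus $y'-y\in C$ for every $y'\in F+\tau+K$. If $y'\notin\Gamma_k$, then $y'$ has smaller depth, and $g(y')>g(y)$. If $y'\in\Gamma_k$ and $y'\ne y$, then (5.5) shows that $y'$ has the same depth and sign as $y$, and again $g(y')>g(y)$. □

Taking $F=\{x\}$ and $A'=\emptyset$, we see that (5.4) has a unique minimizer, which we denote by $y(x)$.

We next remove the ties of $w_0$. Let $c$ be a linear function injective on $B$, and put
$$w(x)=w_0(x)+\delta\|x+\tau-y(x)\|_2^2+\delta^2c(x). \tag{5.7}$$

**Lemma 5.3:** *If $A$ is the set of moves, then $w$ is injective and admissible for all sufficiently small $\delta>0$.*

**Proof:** For $x\in B$ define the separable convex function
$$\varphi_x(x')=\|x'+\tau-y(x)\|_2^2+\delta c(x').$$
Since $B$ is finite, for small $\delta$ the function $w$ and each $\varphi_x$ order $B$ lexicographically by their successive terms. In particular, $w$ is injective.

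Let $x$ be locally optimal for $w$ on a polyhedron $P$, and put $y=y(x)$. Then $x$ is locally optimal for $w_0$. By Lemmas 2.3 and 5.2, $w_0(x')\ge w_0(x)$ for all $x'\in P$, with equality exactly when $y\in x'+\tau+K$. In that case $y(x')=y$, and
$$w(x')-w(x)=\delta\big(\varphi_x(x')-\varphi_x(x)\big). \tag{5.8}$$
It therefore suffices to show that $x$ minimizes $\varphi_x$ on $P$.

If it does not, Theorem 2.2 gives a neighbor $x+a$ with $\varphi_x(x+a)<\varphi_x(x)$. Put $z=y-x-\tau\in K$. Then $\|z-a\|_2\le\|z\|_2$, so $z-a$ lies on the segment from $z$ to its mirror image in the hyperplane $a^\perp$. This reflection permutes the moves and hence preserves $K$. By convexity, $z-a\in K$. Thus (5.8) applies to $x'=x+a$, contradicting the local optimality of $x$. □

## 6. Optimality of the Bisection Algorithm

**Theorem 6.1:** *For every $n$ there is a $\kappa>0$ such that the following holds for all sufficiently large $L$. Suppose that a randomized algorithm, given an evaluation oracle, minimizes every injective admissible function on $B=\{1,\dots,L\}^n$ with probability at least $\frac12$. Then it makes at least $\kappa(\log L)^n$ evaluations in the worst case.*

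**Proof:** Translate $B$ by an integral vector so that its center is as close as possible to the origin. We apply Section 5 to the set of moves, with random functions $\eta_k$.

*The random instance.* Let $m>n$ be an integer, to be chosen below. Let $R_1$ be twice the maximum of $|\cdot|$ on $[0,1]^E+K$, and put
$$D_k=2^{m+4}R_k/\varepsilon,\qquad R_{k+1}=2(mD_k+R_k)\qquad(1\le k\le n). \tag{6.1}$$
Define the seminorms $|d|_k=\max_{i\ge k}|\ell_i(d)|$, with $|d|_{n+1}=0$.

For $1\le k\le n$ and $1\le r\le m$, the hyperplanes
$$\ell_i(y)=D_k(r+mj)\qquad(i>k,\ j\in\mathbf Z) \tag{6.2}$$
divide the space into open cells. Let $d_{k,r}(y)$ be the minimum of $|\ell_i(y)-D_k(r+mj)|$ over these hyperplanes. For $k=n$ there is one cell, and $d_{n,r}=+\infty$.

Give independent uniform signs to the finitely many cells, for all $k$ and $r$, that meet $B+[0,1]^E+K$. Give all other cells the sign $+1$. Let $\xi_{k,r}(y)$ be the sign of the cell containing $y$, or zero on the hyperplanes. Put
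$$\eta_k(y)=R_k\sum_{r=1}^m2^{r+1}\xi_{k,r}(y)\min\{1,\,4d_{k,r}(y)/D_k\}. \tag{6.3}$$

Each product $\xi_{k,r}\min\{1,4d_{k,r}/D_k\}$ is $4/D_k$-Lipschitz with respect to $|\cdot|_{k+1}$, since it vanishes on the boundaries of the cells. By (6.1), $\eta_k$ is $\varepsilon$-Lipschitz with respect to $|\cdot|_{k+1}$. Hence $h_k$ is 2-Lipschitz with respect to $|\cdot|_k$.

There are finitely many choices of signs. We may therefore fix $\tau$, $\Lambda$, $c$ and $\delta$ that serve for all of them. Then (5.7) is a random injective admissible function.

The point $y^*$ of $\Gamma_n$ satisfies $|\ell_k(y^*)|=|\eta_k(y^*)|\le R_{k+1}$ for each $k$. Thus $|y^*|\le R_{n+1}=2^{O(m)}$, where the implied constant does not depend on $m$ or $L$. We can consequently choose $m=\Omega(\log L)$ so that $\lfloor y^*-\tau\rfloor\in B$ always holds. Since $[0,1]^E\subseteq K$, every minimizer $x$ of $w$ on $B$ then satisfies
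$$y^*\in x+\tau+K. \tag{6.4}$$

*Probes.* A *probe of level $k$* at $u\in B$ is answered as follows. If $|h_k(u)|>2R_k$, the answer is the sign of $h_k(u)$. Otherwise the probe is a *hit*, and the answer is the restriction of $h_k$ to
$$U=\{y\mid |y-u|_k\le R_k\}.$$

**Claim.** A given probe has at most $W=2+2^{n2^n}$ possible answers, and it is a hit with probability at most $2^{n-m}$. Hits of level $k$ at given points with pairwise $|\cdot|_{k+1}$-distances greater than $mD_k$ are independent events.

(Proof of Claim) Call $r$ *bad* if $d_{k,r}(u)<D_k/2$, and *good* otherwise. Each index $i>k$ makes at most one $r$ bad, so fewer than $n$ values of $r$ are bad. For a bad $r$, the set $U$ meets at most $2^n$ cells. For a good $r$, it lies in one cell and the minimum in (6.3) equals one on $U$, because $R_k\le D_k/4$.

Fix the signs of the cells meeting $U$ for all bad $r$. This can be done in at most $2^{n2^n}$ ways. The restriction of $h_k$ to $U$ now depends on one random sign for each good $r$. Different choices of these signs give values of $h_k(u)$ that differ by at least $8R_k$. Hence at most one choice gives a hit. This proves the first two assertions.

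The last assertion holds because points at such distances lie in different cells for every $r$. //

*Simulation.* Consider a deterministic algorithm. At the cost of one evaluation, we may assume that it evaluates its output. We answer a request for $w(x)$ by doing the following for $k=1,\dots,n$.

1. If an earlier probe of level $k$ was made at a point $u$ with $|u-x|_k\le R_k/2$, use the first such probe. Otherwise make a new probe of level $k$ at $u=x$.
2. If this probe is not a hit, stop.

In either case of the first instruction, $x+\tau+K\subseteq U$. Thus a hit reveals $h_k$ on $x+\tau+K$, and any other answer shows that $h_k$ has a known nonzero sign throughout that set. By (5.3), the answers determine $g$ on $x+\tau+K$. They therefore determine $w(x)$.

Let $Q_k$ be the total number of probes of level $k$. Put $Q_{n+1}=1$ if some probe of level $n$ is a hit, and $Q_{n+1}=0$ otherwise. By (6.4), the algorithm can succeed only if $Q_{n+1}=1$.

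For $k<n$, the probes of level $k+1$ have pairwise $|\cdot|_{k+1}$-distances greater than $R_{k+1}/2=mD_k+R_k$. Each lies within $R_k/2$ of a hit of level $k$. Hence
$$\text{there are }Q_{k+1}\text{ hits of level }k\text{ with pairwise }|\cdot|_{k+1}\text{-distances greater than }mD_k. \tag{6.5}$$
This also holds trivially for $k=n$.

*Counting.* Let $q$ be the largest integer with $W^q2^{n-m}\le1/(4n)$. Then $q=\Omega(\log L)$. Put $\nu_k=q^{n+1-k}$.

Fix $k$ and condition on all $\eta_j$ with $j\ne k$. The entire run is then determined by the successive answers to the probes of level $k$. There are consequently at most $W^{\nu_k}$ runs with $Q_k<\nu_k$. By (6.5) and the claim, each particular run with $Q_{k+1}\ge\nu_{k+1}$ has probability at most $2^{(n-m)\nu_{k+1}}$. Therefore
$$\Pr[\,Q_k<\nu_k,\ Q_{k+1}\ge\nu_{k+1}\,]\le\big(W^q2^{n-m}\big)^{\nu_{k+1}}\le\frac1{4n}. \tag{6.6}$$

Suppose that the algorithm always makes fewer than $q^n$ evaluations. Then $Q_1<\nu_1$, while success requires $Q_{n+1}\ge\nu_{n+1}=1$. So success implies one of the $n$ events in (6.6), and has probability at most $\frac14$. Averaging over the random bits gives the same bound for a randomized algorithm, which therefore succeeds with probability at most $\frac14$ on some instance. □

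By Theorems 4.1 and 6.1, the deterministic and randomized evaluation complexities are both $\Theta((\log L)^n)$ for fixed $n$. Since $n$ is arbitrary, no algorithm minimizes all admissible functions with a number of evaluations polynomial in $n$ and $\log L$.

Finally, the lower bound survives when exactness is required on a larger family of feasible regions. Let $A$ be any set as in Section 5. Say that $A$ is *exact* for a function on $F\subseteq B$ if every nonoptimal $x\in F$ has a better point $x+a\in F$ with $a\in A$. Let $\mathcal F_A$ be the family of sets on which $A$ is exact for all linear functions. For example, if $A$ contains all nonzero integral vectors of $\ell_1$-norm at most two, then $\mathcal F_A$ contains all jump systems in $B$ ([2]).

**Theorem 6.2:** *For fixed $n$ and $A$, the lower bound of Theorem 6.1, with $\kappa$ depending also on $A$, holds for the class of functions on $B$, not necessarily injective, for which $A$ is exact on every member of $\mathcal F_A$.*

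**Proof:** Let $x\in F\in\mathcal F_A$. By Farkas' lemma, $F-x$ lies in the cone generated by $A'=\{a\in A\mid x+a\in F\}$. Lemma 5.2 therefore shows that $w_0$ belongs to the stated class. The proof of Theorem 6.1 used the special choice of $A$ only to remove ties, so it applies to $w_0$ in place of $w$. □
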